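# Bayesian Optimization with Unbounded Search Space: The Optimal Expansion Rate and a Phase Transition for Heavy-Tailed Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast should a Bayesian optimizer enlarge an unknown search space, and how many evaluations does $\epsilon$-accuracy cost? We answer both questions, up to constant factors, for Gaussian process priors on $\mathbb R^d$ whose kernel $k$ is a scale mixture of Gaussians with at least polynomial decay. Coming within $\epsilon$ of the maximum over a cube of large volume $V$ takes

$$\Theta\!\left(\frac{Ve^{-\epsilon u}}{W(u)}\right)\text{ evaluations},\qquad u=\sqrt{2\log V},\qquad W(u)=\int_{k(|x|)\ge u^{-2}}\min\{1,u^2k(|x|)^2\}\,dx .$$

The lower bound holds for every adaptive algorithm, even one that knows the cube and observes without noise. One expansion algorithm attains it from noisy observations, knowing only the kernel. For kernels decaying like $r^{-\beta}$, such as the rational quadratic, the cost has a phase transition at $\beta=d/2$. For these kernels, $\log^*V\pm O(1)$ batches of evaluations are necessary and sufficient to reach the optimal order.

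## 1 Introduction

An evaluation is worth the amount of space it rules out. When no bounds on the inputs are available, this amount decides how quickly the search should move outward. An optimizer that expands too slowly wastes evaluations on ground it already understands, and one that expands too quickly overlooks good points.

Existing methods regularize the acquisition function, double the volume on a schedule [16], or let the model guide the expansion [5, 14]. Ha et al. [7] proposed $\epsilon$-accuracy as the target. They expand to a union of balls around the observations, with a radius read off from the decay of the kernel, and they ask that the expansion be minimal. Tran-The et al. [17] gave sublinear regret bounds for a prescribed schedule. These works do not determine the optimal number of evaluations or the volume that has to be explored.

In this paper we determine both. The answer is governed by one function $W$ of the kernel, which measures the volume that one evaluation can clear of peaks of height $u$. Our contributions are:

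- A lower bound for all adaptive algorithms on $\mathbb R^d$, valid even with exact evaluations;
- An expansion algorithm that matches it without knowing the region, accuracy, confidence, noise level or budget;
- A phase transition at tail exponent $d/2$, below which evaluations jointly clear far more volume than their individual ranges add up to; and
- The number of batches needed under polynomial tails, up to an additive constant.

Section 2 reviews background and earlier work, and Section 3 states the problem. Section 4 gives the algorithm and Section 5 the optimality theorems. Section 6 evaluates the formula for common kernels. All proofs are in the appendix.

## 2 Background and Related Work

### 2.1 Background

Let $f$ be a centered Gaussian process (GP) on $\mathbb R^d$ with continuous paths and covariance $k(|x-x'|)$, where $k(0)=1$. An evaluation at $x_t$ returns $y_t=f(x_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,\sigma^2)$ and $\sigma\ge0$. An algorithm chooses $x_1,\dots,x_T\in\mathbb R^d$ adaptively, possibly at random, and then recommends a point $\hat x$.

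A *cell* is a set $Q=z+[0,1]^d$ with $z\in\mathbb Z^d$. All cubes below are unions of cells. We write

$$H_Q=\max_Q f,\qquad p(w)=\Pr\{H_Q>w\}.$$

The volume of the unit ball is $\omega_d$, and $\log^*$ is the iterated logarithm. Constants $c,C>0$ depend only on $k,d,\sigma$ and may change from line to line. The symbol $\asymp$ means equality up to such constants.

### 2.2 Related Work

The closest result is due to Hajek [8]. For a one-dimensional Gauss–Markov sequence of length $N$, he showed that locating the maximum takes order $N/\log\log N$ observations, and he found the exact constant. Our formula gives this order for the exponential kernel on the line. It does not give constants, but it applies in every dimension and to non-Markov and long-range fields.

Grünewälder et al. [6] and Wüthrich et al. [19] bound the Bayesian simple regret, the latter for large domains. At the precision of those bounds, the kernels considered here are indistinguishable. The limiting law of the high peaks does not distinguish them either: for smooth fields it is Poisson whenever $k(r)=o(1/\log r)$ [2]. Our transition concerns the cost of finding the peaks.

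Several ideas come from elsewhere. Repeated thresholding of a shrinking set is the principle of distilled sensing [9]. Tower-like schedules and $\log^*$ round bounds occur in best-arm identification [1]. The treatment of exact evaluations combines a trace count in the style of Landau [11] with singular weights in Hörmander's estimate, as in [3, 4].

## 3 Problem Setup

Under the priors considered here, $f$ is almost surely unbounded on $\mathbb R^d$ (Lemma A.3). Accuracy must therefore be measured against a finite region $\mathcal S_*$, as in the problem statement of [7]. We take $\mathcal S_*$ to be a cube of volume $V$, and call $\hat x$ *$\epsilon$-accurate* if

$$f(\hat x)\ge\max_{\mathcal S_*}f-\epsilon .$$

Let $T^*(V,\epsilon,\delta)$ be the least budget with which some algorithm is $\epsilon$-accurate with probability at least $1-\delta$. That algorithm may know $\mathcal S_*$, $\epsilon$ and $\delta$. We want the order of $T^*$, and an algorithm that attains it without this knowledge.

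## 4 Proposed Approach

We assume throughout that the kernel is known and has the following two properties.

**Assumption 4.1.** $k(r)=\int e^{-r^2/(2l^2)}\,G(dl)$ for a probability measure $G$ on $(0,\infty)$. The unit of length is chosen so that $G((0,1])>0$.

By Schoenberg's theorem [15], these are exactly the continuous isotropic kernels that vanish at infinity and are valid in every dimension.

**Assumption 4.2.** There are $\alpha\in(0,1]$ and $\kappa>1$ such that $1-k(r)\le Cr^\alpha$ for all $r$, and $k(\kappa r)\le k(r)/2$ for $r\ge1$.

The squared exponential, Matérn, powered exponential and rational quadratic kernels satisfy both assumptions. So do their products and convex combinations.

**Defining $W$.** Let $g$ be the inverse of $k$; this is the function $g_k$ of [7]. Put

$$W(v,R)=\int_{|x|\le R}\min\{1,v^2k(|x|)^2\}\,dx,\qquad W(v)=W\big(v,g(v^{-2})\big).$$

The motivation is as follows. A peak of height $u$ raises the field at distance $r$ by about $uk(r)$. The integrand is the squared size of this signal, capped at one. Beyond distance $g(u^{-2})$, the signal is smaller than the field's own fluctuations at that scale.

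### 4.1 Proposed Expansion Strategy

The search spaces are the cubes $\mathcal S_j=[-2^{j-1},2^{j-1}]^d$, with volumes $V_j=2^{dj}$ and levels $u_j=\sqrt{2\log V_j}$. The procedure $\mathrm{Screen}(j,a)$, where $a\ge1$, searches $\mathcal S_j$ in stages. In describing it we write $u=u_j$.

**Choosing the scales.** Set

$$A_1=\min\{a,\log u\},\qquad A_{i+1}=\min\{e^{A_i},\log u\},\qquad v_i=u/A_i .$$

The last stage $i_*$ is the first with $A_i=\log u$, so $i_*\le\log^*u$. Starting from $R'_0=\infty$, define $R_i$, $W_i$ and $R_i'$ by

$$R_i=\min\{R'_{i-1},g(v_i^{-2})\},\qquad W_i=W(v_i,R_i),\qquad W(v_i,R_i')=W_i/2 .$$

The block side and the sampling step are

$$b_i=\Big\lfloor \frac{R_i'}{4\sqrt d}\Big\rfloor,\qquad h_i=\frac{(W_i/2\omega_d)^{1/d}}{4\sqrt d}.$$

**Discarding blocks.** Initially every cell of $\mathcal S_j$ is active. At stage $i$, tile $\mathbb R^d$ by cubes of side $b_i$, called blocks. For each block $B$ containing an active cell, evaluate $f$ at the points $z\in h_i\mathbb Z^d$ within distance $R_i$ of its center $x_B$. A point needed by several blocks is evaluated only once in that stage. Compute

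$$\theta_B(z)=\min\{1/v_i,\;k(|z-x_B|+\sqrt d\,b_i)\},\qquad I_B=\sum_z\theta_B(z)^2,\qquad Y_B=\sum_z\theta_B(z)y_z .$$

If $Y_B\le uI_B/4$, deactivate the cells of $B$.

**Scanning the survivors.** Let $m=\lceil\exp((\log u)^{3/2})\rceil$. In each cell still active after stage $i_*$, evaluate every point of the grid of mesh $1/m$ exactly $m$ times, and record its average.

**Theorem 4.1.** *There is $q=q(k,d)$ such that the following hold.*

*(a) For all large $j$ and all $a\ge1$, $\mathrm{Screen}(j,a)$ uses at most $Ca^qV_j/W(u_j)$ evaluations in expectation.*

*(b) For each $\delta>0$ there is an integer $a$ such that, for all large $j$, with probability at least $1-\delta$, a cell containing the maximizer over $\mathcal S_j$ is scanned, and the point with the best average has value at least $\max_{\mathcal S_j}f-u_j^{-2}$.*

**Expanding.** When a round of screening ends, the side of the search space doubles. Smaller cubes are screened again with larger $a$, which removes the need for a confidence parameter.

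> **Algorithm 1.** Expansion by multiscale screening
>
> 1. For rounds $n=n_0,n_0+1,\dots$, run $\mathrm{Screen}(n-a,a)$ for $a=1,\dots,\lfloor n/2\rfloor$.
> 2. After any number $T$ of evaluations, recommend the point $\hat x_T$ with the best average among all completed calls, or the origin if there is none.

Here $n_0=n_0(k,d)$ is large enough that all the scales are defined and $b_i\ge1$.

## 5 Theoretical Analysis

We first bound how much of space any design can see. For a finite set $X$, let $K$ be its kernel matrix and $\mathbf k_X(x)=(k(|x-x'|))_{x'\in X}$. Write

$$\|\mathbf b\|_K=\sup\{|\mathbf c^\top\mathbf b|:\mathbf c^\top K\mathbf c\le1\}.$$

Then $\|\mathbf k_X(x)\|_K^2$ is the variance of $f(x)$ explained by exact observations on $X$. The *visibility* of a cell is

$$s_X(Q)=\max_{x\in Q}\ \max_{D\in\{\mathrm{id},\partial_1,\dots,\partial_d\}}\|D\mathbf k_X(x)\|_K .$$

We set $s_X(Q)=\infty$ if $\operatorname{dist}(Q,X)<1$, and $s_\emptyset=0$. Visibility is nondecreasing in $X$.

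**Proposition 5.1.** *There is $v_0$ such that, for all $v\ge v_0$ and all finite $X$, at most $C|X|W(v)$ cells have $s_X(Q)>1/v$.*

Next we show that an algorithm cannot pick out peaks among cells it barely sees. Consider an algorithm with exact evaluations and budget $T$. Let $\mathcal F_t$ be its history, including its random seed, and let $s_t=s_{\{x_1,\dots,x_t\}}$.

**Proposition 5.2.** *Let $w$ be large and $A\ge1$. For each cell $Q$, let $\tau_Q\le T$ be a stopping time with $s_{\tau_Q}(Q)\le A/w$, and let $O_Q\in\mathcal F_{\tau_Q}$. If at most $N$ of the events $O_Q$ can occur together, then*

$$\sum_Q\Pr(O_Q\cap\{H_Q>w\})\le e^{CA^2}p(w)\Big(N+\sqrt{NTW(w)}\Big).$$

Together with Theorem 4.1, these determine the cost of reaching a given height anywhere in $\mathbb R^d$.

**Theorem 5.1.** *(a) There is $w_0$ such that every algorithm, with any budget $T\ge1$ and any $\sigma\ge0$, satisfies*

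$$\Pr\{f(\hat x)>w\}\le C\,T\,W(w)\,p(w)\qquad(w\ge w_0).$$

*(b) For each $\delta>0$ there is $C_\delta$ such that, for all large $w$, with probability at least $1-\delta$, Algorithm 1 has $f(\hat x_T)>w$ for all $T\ge C_\delta/(W(w)p(w))$.*

Our main result follows.

**Theorem 5.2.** *Fix $\delta\in(0,1)$ and $\sigma\ge0$. There are $c_\delta,C_\delta>0$ such that, for all large $V$ and all $\epsilon\in[0,1]$, with $u=\sqrt{2\log V}$,*

$$c_\delta\,\frac{Ve^{-\epsilon u}}{W(u)}\;\le\;T^*(V,\epsilon,\delta)\;\le\;C_\delta\,\frac{Ve^{-\epsilon u}}{W(u)} .$$

*Algorithm 1 attains the upper bound.*

Finally we count rounds of adaptivity. A *batch* is a set of evaluations whose number and locations are fixed before any of their results is seen.

**Theorem 5.3.** *The upper bound of Theorem 5.2 can be attained with $\log^*V+O(1)$ batches. Conversely, suppose $k(r)\asymp r^{-\beta}$ for $r\ge1$. For all $\delta\in(0,1)$ and $C_1$ there is $C_2$ such that the following holds for large $V$ and all $\epsilon\in[0,1]$. Every algorithm that is $\epsilon$-accurate with probability at least $1-\delta$ within $C_1Ve^{-\epsilon u}/W(u)$ evaluations needs at least $\log^*V-C_2$ batches in the worst case.*

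**Discussion.** Neither ignorance of the search space nor observation noise costs more than a constant factor.

The expansion is also minimal in order. A fixed region of $N$ cells contains a value above $w$ with probability at most $Np(w)$. So reaching the height that Theorem 5.1 allows with $T$ evaluations requires a region of volume at least of order $T\,W(\sqrt{\log T})$. This is the order of the cube in which Algorithm 1 finds that height.

Theorem 4.1 and the lower bound of Theorem 5.2 also show that finding the maximum *inside* a known cube $\mathcal S_j$, to accuracy $u_j^{-2}$, costs $\Theta(V_j/W(u_j))$.

## 6 Evaluation on Common Kernels

This section is analytic; we report no experiments. We always have $\omega_dg(1/u)^d\le W(u)\le\omega_dg(u^{-2})^d$, which settles the light-tailed kernels. If $k(r)\asymp r^{-\beta}$, then

$$W(u)\asymp u^{d/\beta}+u^2\int_{u^{1/\beta}}^{u^{2/\beta}}r^{d-1-2\beta}\,dr .$$

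| Kernel | Order of $W(u)$ | Order of $T^*$ for $\epsilon\le1/u$ |
|---|---|---|
| Squared exponential | $(\log u)^{d/2}$ | $V/(\log\log V)^{d/2}$ |
| Matérn, any smoothness | $(\log u)^{d}$ | $V/(\log\log V)^{d}$ |
| Tail $r^{-\beta}$, $\beta>d/2$ | $u^{d/\beta}$ | $V/(\log V)^{d/(2\beta)}$ |
| Tail $r^{-\beta}$, $\beta=d/2$ | $u^2\log u$ | $V/(\log V\,\log\log V)$ |
| Tail $r^{-\beta}$, $\beta<d/2$ | $u^{2d/\beta-2}$ | $V/(\log V)^{d/\beta-1}$ |

In the first three rows, $W(u)\asymp g(1/u)^d$. Each evaluation clears the ball in which it could detect a peak by itself.

In the last two rows, $W(u)/g(1/u)^d\to\infty$. The first-stage lattice is then so sparse that a typical peak shifts every observation by $o(1)$, and the peak is detected only by pooling them. For the rational quadratic kernel with shape parameter one, $\beta=2$, so the transition occurs in dimension four.

## 7 Conclusion

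One integral of the kernel gives the optimal cost of $\epsilon$-accuracy in an unknown search space, and the volume that must be explored. The results are for fixed dimension, a known kernel and large volume. We do not determine the leading constants, and we do not treat kernels that decay more slowly than every power.

## Appendix A. Proofs of the Propositions and Theorems

### A.1 Background

Let $\Phi$ be the standard normal distribution function and $\Psi=1-\Phi$. We use four published results.

**(F1) Ehrhard's and the isoperimetric inequality** [13]. The function $\varphi(w)=\Phi^{-1}(1-p(w))$ is concave. For $w$ above the median $w_{1/2}$ of $H_Q$, it satisfies $\varphi(w)\ge w-w_{1/2}$.

**(F2) Dudley's tail bound** [18, Section 8.1]. Suppose a continuous process $Z$ on a cell satisfies $\mathbb Ee^{\lambda Z(x)}\le e^{\lambda^2/2}$ and $\mathbb Ee^{\lambda(Z(x)-Z(x'))}\le e^{d\lambda^2|x-x'|^2/2}$ for all real $\lambda$. Then $\Pr\{\max|Z|>y\}\le Ce^{-cy^2}$.

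Dudley's bound, Gaussian concentration and Assumption 4.2 also give, for large $m$,

$$\Pr\Big\{\max_{x,x'\in Q,\ |x-x'|\le\sqrt d/m}|f(x)-f(x')|>m^{-\alpha/4}\Big\}\le Ce^{-cm^{\alpha/2}}.\tag{1}$$

Indeed, these increments have variance at most $Cm^{-\alpha}$ and expected maximum at most $Cm^{-\alpha/2}\sqrt{\log m}$.

**(F3) Normal comparison** [12, Theorem 4.2.1]. Take two centered Gaussian vectors with unit variances and correlations $r_{ij}$, $r'_{ij}$, and let $\rho_{ij}=\max(|r_{ij}|,|r'_{ij}|)$. Their probabilities of having all coordinates at most $w$ differ by at most

$$\sum_{i<j}|r_{ij}-r'_{ij}|(1-\rho_{ij}^2)^{-1/2}e^{-w^2/(1+\rho_{ij})}.$$

**(F4) Hörmander's estimate** [10, Theorem 2.2.1′]. Suppose $\psi-|z|^2/2$ is plurisubharmonic on $\mathbb C^d$. Let $\vartheta$ be a smooth $\bar\partial$-closed $(0,1)$-form with $\int|\vartheta|^2e^{-\psi}<\infty$. Then $\bar\partial\eta=\vartheta$ has a solution with $\int|\eta|^2e^{-\psi}\le C\int|\vartheta|^2e^{-\psi}$, where $C$ does not depend on $\psi$.

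**Lemma A.1.** *There is $q'$ such that, with $q=2+dq'$, for all $\lambda\ge1$ and all large $v$,*

$$g((\lambda v)^{-2})\le C\lambda^{q'}g(v^{-2}),\qquad W(\lambda v,R)\le\lambda^2W(v,R),\qquad W(v,\lambda R)\le\lambda^dW(v,R),$$

$$W(v)\le W(\lambda v)\le C\lambda^qW(v),\qquad g(1/v)\ge c\sqrt{\log v}.$$

*Proof.* Assumption 4.2 gives $g(\gamma/2)\le\kappa g(\gamma)$ for $\gamma\le k(1)$. Iterating proves the first bound. The next two hold because the integrand is at most quadratic in $v$ and is radially nonincreasing. These three imply the fourth. The last follows from $k(r)\ge ce^{-Cr^2}$, which holds by Assumption 4.1. ∎

**Lemma A.2.** *For large $w$, we have $\Psi(w)\le p(w)\le\Psi(w-C)$. Moreover $\log p$ is locally Lipschitz there, with $-(\log p)'(w)=w+O(1)$ almost everywhere. Consequently*

$$p(w-z)\le Ce^{2wz}p(w)\quad(z\ge0),\qquad p(w-\epsilon)\asymp e^{\epsilon w}p(w)\quad(0\le\epsilon\le1).\tag{2}$$

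*Proof.* Since $H_Q\ge f(x)$ for $x\in Q$, (F1) gives $w-C\le\varphi(w)\le w$. Concavity then forces

$$1\le\varphi'(w)\le\frac{\varphi(w)-\varphi(w/2)}{w/2}\le1+\frac Cw .$$

Since $p=\Psi\circ\varphi$ and $-(\log\Psi)'(y)=y+O(1)$, the derivative estimate follows. Integrating it gives (2). When $w-z$ falls below the range of that estimate, use $p\le1$. ∎

**Lemma A.3.** *Fix $L>0$. Let $\mathcal S$ be a cube of volume $V\to\infty$, and let $w$ solve $Vp(w)=L$. Then $|w-\sqrt{2\log V}|\le C$ for large $V$, and*

$$\Pr\{\max_{\mathcal S}f>w\}\le L,\qquad\Pr\{\max_{\mathcal S}f\le w\}\le\exp(-2^{-d-1}L)+o(1).$$

*Proof.* The location of $w$ follows from Lemma A.2, and the first inequality is a union bound.

For the second, choose at least $2^{-d}V$ cells of $\mathcal S$ at mutual distance at least one. In each, place a grid $\Gamma$ of mesh $1/\lceil w^{8/\alpha}\rceil$. By (1), the maximum over one grid exceeds $w$ with probability at least $p(w+w^{-2})-Ce^{-cw^4}\ge p(w)/2$. If the grids were independent, the claim would follow.

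Compare with independent grids using (F3). Only pairs in different cells contribute, and their correlations are at most $k(1)<1$. Fix a large $D$. Pairs with correlation above $w^{-D}$ are within distance $w^{O(1)}$ by Lemma A.1. They contribute at most $Vw^{O(1)}e^{-w^2/(1+k(1))}=o(1)$.

The other pairs contribute at most $CV^2|\Gamma|^2w^{-D}e^{-w^2}$. Since $Ve^{-w^2/2}\le CwV\Psi(w)\le CLw$, this is $o(1)$ when $D$ is large enough. ∎

### A.2 Proof of Theorem 4.1

Write $u=u_j$. Assign independent noise in advance to every evaluation that the procedure might make. Then $Y_B$ is defined for every block, whether or not it is computed, and is jointly Gaussian with $f$.

**Step 1: the scales.** We have

$$\omega_d(R_i')^d\ge W_i/2\ge\omega_d\min\{R_i,g(1/v_i)\}^d/2 .$$

The first inequality gives $h_i\le R_i'/(4\sqrt d)$. Since $v_i\ge\sqrt u$, induction gives $R_i'\ge2^{-i/d}g(u^{-1/2})$. This tends to infinity uniformly for $i\le\log^*u$, so $b_i\asymp R_i'$.

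Lemma A.1 gives $W_1\ge ca^{-q}W(u)$. With $\lambda=A_{i+1}/A_i$, it also gives $R_{i+1}\ge c\lambda^{-q'}R_i'$, and hence

$$W_{i+1}\ge c\lambda^{-q}W_i\ge ce^{-qA_i}W_i .$$

For $i<i_*$ we have $A_i\ge i$ and $A_1+\dots+A_i\le2A_i$. Therefore

$$W_{i+1}\ge e^{-CA_i}W_1\qquad(i<i_*).\tag{3}$$

**Step 2: the statistic.** For a block $B$ of stage $i$, we claim

$$\operatorname{Cov}(Y_B,f(x))\ge I_B\quad(x\in B),\qquad I_B\ge c/v_i^2,\qquad\operatorname{Var}Y_B\le CI_B.\tag{4}$$

The first bound holds because $k(|x-z|)\ge\theta_B(z)\ge0$.

For the second, let $R_i'/2\le|x-x_B|\le R_i/2$, and let $z$ be the lattice point nearest to $x$. Then $|z-x_B|\le R_i$ and $|z-x_B|+\sqrt d\,b_i\le2|x-x_B|$. Thus

$$h_i^dv_i^2I_B\ge\int_{R_i'/2\le|x|\le R_i/2}\min\{1,v_i^2k(2|x|)^2\}\,dx=2^{-d-1}W_i ,$$

and $h_i^d\asymp W_i$.

For the third, bound the norm of the covariance matrix of the observations by its largest row sum. As $k$ is decreasing, that sum is at most

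$$\sigma^2+1+Ch_i^{-d}\int_{|x|\le R_i}k(|x|)\,dx .$$

On this ball $k\ge v_i^{-2}$, so $k\le\min\{1,v_i^2k^2\}$. The integral is therefore at most $W_i$, and the row sum is bounded. This proves (4).

**Step 3: the two errors.** By (4), $u^2I_B\ge cA_i^2$, and

$$\Pr\{Y_B>uI_B/4\}\le e^{-cA_i^2}.\tag{5}$$

Now let $Q\subset B$, $w\ge3u/4$ and $\lambda>0$. Tilting the measure by $e^{-\lambda Y_B}$ shifts $f$ by $-\lambda\operatorname{Cov}(Y_B,f(\cdot))$, which is at most $-\lambda I_B$ on $Q$. By Lemma A.2,

$$\mathbb E[e^{-\lambda Y_B};H_Q>w]\le e^{C\lambda^2I_B}p(w+\lambda I_B)\le e^{C\lambda^2I_B-\lambda uI_B/2}p(w).$$

Markov's inequality with $\lambda=u/(8C)$ gives

$$\Pr\{H_Q>w,\ Y_B\le uI_B/4\}\le e^{-cA_i^2}p(w).\tag{6}$$

**Step 4: the cost.** All radii are at most $u^C$, far less than the side of $\mathcal S_j$. So stage 1 costs at most $CV_j/W_1$.

Every point evaluated at stage $i+1$ lies within $2R_i'$ of a stage-$i$ block that meets $\mathcal S_j$ and passes its test. At most $CV_j/b_i^d$ blocks meet $\mathcal S_j$, and each passing block accounts for at most $Cb_i^d/W_{i+1}$ points. By (3) and (5), the expected cost of the later stages is at most

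$$\frac{CV_j}{W_1}\sum_{i<i_*}e^{CA_i-cA_i^2}\le\frac{CV_j}{W_1}.$$

The scan has expected cost at most $V_je^{-c\log^2u}(m+1)^dm=o(V_j/W(u))$. This proves (a).

**Step 5: accuracy.** Let $V_jp(w)=L$. By Lemma A.3 and (6), the cell containing the maximizer is discarded with probability at most

$$\exp(-2^{-d-1}L)+CLe^{-ca^2}+o(1).$$

Choose $L$, and then $a$, to make this at most $\delta/2$.

Define the *error* of the call as the larger of two quantities: the largest oscillation in (1) over the cells of $\mathcal S_j$, and the largest absolute noise average over their grid points. Since $m$ exceeds every power of $u$, (1) and a union bound give

$$\Pr\{\text{error}>u^{-3}\}\le e^{-u^2}.\tag{7}$$

If the cell of the maximizer is scanned, the point with the best average has value within three times the error of the maximum. This proves (b). ∎

### A.3 Proof of Proposition 5.1

Exact evaluations in a tight cluster reveal high derivatives, so their reach cannot be bounded point by point. The next lemma replaces an arbitrary design by $O(|X|)$ balls in $\mathbb C^d$. Let $K_l$ be the matrix of the kernel $e^{-r^2/(2l^2)}$ on $X$.

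**Lemma A.4.** *There are $z_1,\dots,z_N\in\mathbb C^d$, with $N\le C|X|$, such that every point of $X$ is within distance one of some $z_n$. Moreover, if $\Omega$ is the union of the balls of radius 3 about the $z_n$, then for every entire $F$ and every $l\in(0,1]$,*

$$\big\|F|_X\big\|_{K_l}^2\le Cl^{-2d}\int_\Omega|F(z)|^2e^{-2|\operatorname{Im}z|^2/l^2}\,dz .$$

*Proof.* Consider the Fock space of entire functions that are square integrable with weight $e^{-|z|^2/(2d)}$. Its normalized reproducing kernels satisfy $|\langle e_z,e_{z'}\rangle|=e^{-|z-z'|^2/(4d)}$. Let $P$ project onto the span of $\{e_x:x\in X\}$, and put $\rho(z)=1-\|Pe_z\|^2\in[0,1]$.

Up to a constant factor, $\rho(z)e^{|z|^2/(2d)}=\sum_n|E_n(z)|^2$, where $(E_n)$ is an orthonormal basis of the functions vanishing on $X$. Hence $|z|^2/2+d\log\rho$ is plurisubharmonic. Also, for $x\in X$,

$$\rho(z)\le1-|\langle e_z,e_x\rangle|^2\le|z-x|^2 .$$

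Let $\mathcal Z=\{\rho\le1/2\}$, which contains $X$. Suppose $z_1,\dots,z_N\in\mathcal Z$ are at mutual distance at least one. The Gram matrix of the $e_{z_n}$ has bounded row sums, so

$$N/2\le\sum_n\|Pe_{z_n}\|^2\le C\operatorname{tr}P\le C|X| .$$

Take a maximal such set. Every point of $\mathcal Z$ is then within distance one of it. Choose a smooth $\chi:\mathbb C^d\to[0,1]$ that equals one near $\mathcal Z$, vanishes off $\Omega$, and has $|\nabla\chi|\le C$.

Put $\psi=2|\operatorname{Im}z|^2/l^2+d\log\rho$. Since $2|\operatorname{Im}z|^2=|z|^2-\operatorname{Re}(z\cdot z)$ and $l\le1$, the function $\psi-|z|^2/2$ is plurisubharmonic. On the support of $\bar\partial\chi$ we have $\rho\ge1/2$. So (F4) gives $\eta$ with $\bar\partial\eta=F\bar\partial\chi$ and

$$\int|\eta|^2e^{-\psi}\le C\int_\Omega|F|^2e^{-2|\operatorname{Im}z|^2/l^2}.\tag{8}$$

Near each $x\in X$, the function $\eta$ is holomorphic, and $e^{-\psi}$ is at least a positive multiple of $|z-x|^{-2d}$. This is not integrable on $\mathbb C^d$ near $x$, so $\eta(x)=0$. Thus $h=\chi F-\eta$ is entire and agrees with $F$ on $X$.

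The entire functions with finite norm

$$\|h\|^2=(\pi l^2)^{-d}\int|h|^2e^{-2|\operatorname{Im}z|^2/l^2}$$

form a Hilbert space, which multiplication by $e^{z\cdot z/(2l^2)}$ identifies with a Fock space. Its reproducing kernel at real points is $e^{-|x-x'|^2/(2l^2)}$. By Cauchy–Schwarz, $\|h|_X\|_{K_l}\le\|h\|$. The lemma now follows from (8) and $\rho\le1$. ∎

*Proof of the proposition.* Set aside the $O(|X|)$ cells within distance 7 of some $\operatorname{Re}z_n$. Let $x$ lie in another cell, and put $r_n=|x-\operatorname{Re}z_n|\ge7$. Let $\ell=g(1/(16v^2))$, which exceeds one for large $v$. Write

$$D\mathbf k_X(x)=\int F_l|_X\,G(dl),\qquad F_l(z)=D_x\,e^{-(z-x)\cdot(z-x)/(2l^2)} .$$

Let $l'=\min(l,1)$. If $|z-z_n|\le3$, then $|z-x|\ge r_n/2$, and

$$|F_l(z)|e^{-|\operatorname{Im}z|^2/l'^2}\le\Big(1+\frac{|z-x|}{l^2}\Big)e^{-|z-x|^2/(2l^2)}\le\frac C{l'}e^{-r_n^2/(16l^2)}.\tag{9}$$

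Since $K=\int K_l\,G(dl)$, Cauchy–Schwarz gives, for any range $E$ of lengthscales,

$$\Big\|\int_EF_l|_X\,G(dl)\Big\|_K^2\le\int_E\big\|F_l|_X\big\|_{K_l}^2\,G(dl).\tag{10}$$

We treat three ranges.

*Long scales, $l>\ell$.* Here $\|F_l|_X\|_{K_l}\le1$, because a squared exponential field with $l\ge1$ and its partial derivatives have variance at most one. By (10), this range contributes norm at most

$$G((\ell,\infty))^{1/2}\le(\sqrt e\,k(\ell))^{1/2}\le\frac1{3v}.$$

*Short scales, $l\le1$.* By Lemma A.4, (9) and (10), the squared norm is at most

$$C\sup_{l\le1}l^{-2d-2}\sum_ne^{-r_n^2/(8l^2)}\le C\sum_ne^{-r_n^2/16}.$$

*Middle scales, $1<l\le\ell$.* Comparing spectral densities shows that $K_l\succeq l^dK_1$ for $l\le1$. Hence $K\succeq cK_1$. Apply Lemma A.4 with lengthscale one to $F=\int_{(1,\ell]}F_l\,G(dl)$. By (9), the squared norm is at most $C\sum_n\bar k(r_n/3)^2$, where

$$\bar k(r)=\int_{(0,\ell]}e^{-r^2/(2l^2)}\,G(dl).$$

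Consequently, if $s_X(Q)>1/v$, then at some $x\in Q$,

$$\sum_n\min\big\{1,\ Cv^2\big(\bar k(r_n/3)^2+e^{-r_n^2/16}\big)\big\}\ge1 .$$

Each $r_n$ varies by at most a constant factor over $Q$. Summing over cells and rescaling, the number of such cells is at most

$$CN\int\min\big\{1,\ v^2\big(\bar k(|x|)^2+e^{-|x|^2}\big)\big\}\,dx .$$

The Gaussian term contributes $C(\log v)^{d/2}\le CW(v)$ to the integral. The term $\bar k$ contributes at most $W(v,\ell)$ on $|x|\le\ell$. For $r\ge\ell$ we have $\bar k(r)\le k(\ell)e^{-(r^2-\ell^2)/(2\ell^2)}$, so the remainder is at most $Cv^2k(\ell)^2\ell^d\le CW(v,\ell)$. Finally, $W(v,\ell)\le CW(v)$ by Lemma A.1. ∎

### A.4 Proof of Proposition 5.2

Gram–Schmidt orthogonalization writes the posterior mean as $\mu_t=\sum_{i\le t}\zeta_i\phi_i$. The function $\phi_i$ is $\mathcal F_{i-1}$-measurable, and $\zeta_i$ is standard normal given $\mathcal F_{i-1}$. A repeated point contributes zero. The posterior covariance is $k(|x-x'|)-\sum_{i\le t}\phi_i(x)\phi_i(x')$.

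For $x,x'\in Q$, the definition of visibility gives

$$\sum_{i\le t}\phi_i(x)^2\le s_t(Q)^2,\qquad\sum_{i\le t}(\phi_i(x)-\phi_i(x'))^2\le d\,s_t(Q)^2|x-x'|^2.\tag{11}$$

Indeed, with $X=\{x_1,\dots,x_t\}$, the two sums equal $\|\mathbf k_X(x)\|_K^2$ and $\|\mathbf k_X(x)-\mathbf k_X(x')\|_K^2$.

Since $s_{t+1}$ is $\mathcal F_t$-measurable and $s_t$ is nondecreasing in $t$,

$$t_Q(\gamma)=\max\{0\le t\le T:s_t(Q)\le\gamma\}$$

is a stopping time.

**Step 1: the posterior chance of a peak.** Given $\mathcal F_{\tau_Q}$, the residual $f-\mu_{\tau_Q}$ is a centered GP. Adding $\sum_{i\le\tau_Q}\zeta_i'\phi_i$, with fresh standard normals $\zeta_i'$, restores the prior law. At a maximizer of the residual over $Q$, the added term is nonnegative with probability at least $1/2$. With $Z_Q=\max_Q|\mu_{\tau_Q}|$, this and (2) give

$$\Pr\{H_Q>w\mid\mathcal F_{\tau_Q}\}\le2p(w-Z_Q)\le Cp(w)e^{2wZ_Q}.\tag{12}$$

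**Step 2: splitting by visibility.** For $n\ge0$ put

$$\tau^n=\min\{\tau_Q,\ t_Q(2^{-n}A/w)\},\qquad U_{Q,n}=\frac{2^nw}{A}\max_Q|\mu_{\tau^n}-\mu_{\tau^{n+1}}| .$$

Then $\tau^0=\tau_Q$. Also $\mu_{\tau^n}=0$ on $Q$ for large $n$, because $s_t(Q)$ takes finitely many values. With $U_Q=\max_n2^{-n/2}U_{Q,n}$, it follows that

$$wZ_Q\le A\sum_n2^{-n}U_{Q,n}\le4AU_Q.\tag{13}$$

By (11) and the exponential martingale, the process $(2^nw/A)(\mu_{\tau^n}-\mu_{\tau^{n+1}})$ satisfies the hypotheses of (F2) conditionally on $\mathcal F_{\tau^{n+1}}$. It vanishes outside the event $\{\tau^{n+1}<\tau_Q\}$, which belongs to $\mathcal F_{\tau^{n+1}}$.

On that event, $s_T(Q)>2^{-n-1}/w$. By Proposition 5.1 and Lemma A.1, at most $C2^{qn}TW(w)$ cells have this property in any run. Therefore

$$\sum_Q\Pr\{U_{Q,n}>y\}\le C2^{qn}TW(w)e^{-cy^2}\qquad(y>0).$$

Integrating this tail bound,

$$\begin{aligned}\sum_Q\mathbb E[e^{16AU_Q};U_Q>1]&\le\sum_{n}\sum_Q\mathbb E[e^{16AU_{Q,n}};U_{Q,n}>2^{n/2}]\\&\le e^{CA^2}TW(w)\sum_n2^{qn}e^{-c2^n}\le e^{CA^2}TW(w).\end{aligned}\tag{14}$$

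**Step 3: summing.** By (12) and (13), the sum in the proposition is at most

$$Cp(w)\sum_Q\mathbb E\big[\mathbf 1_{O_Q}\big(e^{8A}+e^{8AU_Q}\mathbf 1_{\{U_Q>1\}}\big)\big].$$

The first term sums to at most $e^{8A}N$. Apply Cauchy–Schwarz to the second, jointly over $Q$ and the probability space. By (14), it sums to at most $e^{CA^2}\sqrt{NTW(w)}$. ∎

### A.5 Proof of Theorem 5.1

**(a)** An algorithm with exact evaluations can simulate noise, so we may take $\sigma=0$. Apply Proposition 5.2 with $A=1$, $\tau_Q=t_Q(1/w)$ and

$$O_Q=\{\tau_Q<T\}\cup\{\hat x\in Q\}.$$

This event belongs to $\mathcal F_{\tau_Q}$, since it depends on $\hat x$ only when $\tau_Q=T$. By Proposition 5.1, we may take $N=CTW(w)$. If $f(\hat x)>w$, then $O_Q\cap\{H_Q>w\}$ occurs for a cell containing $\hat x$. The claim follows.

**(b)** Choose $L$ with $\exp(-2^{-d-1}L)\le\delta/4$. Let $j$ be least with $V_jp(w+1/w)\ge L$. Then $V_j\le C_\delta/p(w)$ and $u_j=w+O(1)$. By Lemma A.3, the maximum over $\mathcal S_j$ exceeds $w+1/w$, except with probability $\delta/4+o(1)$.

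Take $a$ from Theorem 4.1(b) with $\delta/4$ in place of $\delta$. The call $\mathrm{Screen}(j,a)$ occurs in round $n=j+a$. By Theorem 4.1(a) and Lemma A.1, round $n'$ has expected cost at most

$$\frac{C}{W(u_{n'})}\sum_{a'\ge1}(a')^q2^{d(n'-a')}\le\frac{CV_{n'}}{W(u_{n'})}.$$

For $n'\le n$ we have $W(u_n)/W(u_{n'})\le C(1+n-n')^{q/2}$. So the expected cost through round $n$ is at most

$$\frac{CV_n}{W(u_n)}\le\frac{C_\delta}{W(w)p(w)} .$$

By Markov's inequality, after enlarging $C_\delta$, this round ends within the stated budget except with probability $\delta/4$.

It remains to check that no other call displaces the good point with a poor one. There are at most $j'$ calls on the cube $\mathcal S_{j'}$. By (7), with probability $1-o(1)$, all calls with $j'\ge j/2$ have error $o(1/w)$.

By (7) and Borel–Cantelli, the supremum of the errors over all calls is a finite random variable, which does not depend on $w$. A union bound shows that $f\le0.8w$ on the cubes with $j'<j/2$, with probability $1-o(1)$. So, with probability $1-o(1)$, all averages from those cubes are below $w$.

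On all these events, from the end of round $n$ onward, the best average is at least $w+1/w-o(1/w)$. It therefore comes from a call with $j'\ge j/2$, and its point has value above $w$. The total failure probability is at most $3\delta/4+o(1)$. ∎

### A.6 Proof of Theorem 5.2

Write $T_0=Ve^{-\epsilon u}/W(u)$.

For the lower bound, let $Vp(w)=L$. By Lemmas A.1–A.3,

$$W(w-\epsilon)\,p(w-\epsilon)\asymp L/T_0,\tag{15}$$

uniformly in $\epsilon\in[0,1]$. An $\epsilon$-accurate output requires either $\max_{\mathcal S_*}f\le w$ or $f(\hat x)>w-\epsilon$. By Lemma A.3 and Theorem 5.1(a), its probability is at most

$$\exp(-2^{-d-1}L)+CL\,T/T_0+o(1).\tag{16}$$

Choose $L$ so that the first term is at most $(1-\delta)/3$. For small enough $c_\delta$, (16) is then less than $1-\delta$ whenever $T\le c_\delta T_0$.

For the upper bound, let $Vp(w)=\delta/2$. Then $\max_{\mathcal S_*}f\le w$ with probability at least $1-\delta/2$. Apply Theorem 5.1(b) at level $w-\epsilon$ with failure probability $\delta/2$, and use (15). ∎

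### A.7 Proof of Theorem 5.3

For the upper bound, run only the call $\mathrm{Screen}(j,a)$ selected in Sections A.5 and A.6, and abort it if it would exceed the budget. It uses at most $i_*+1\le\log^*V+O(1)$ batches.

For the lower bound, take $\sigma=0$ and an algorithm with at most $J$ batches, ending at times $t_1\le\dots\le t_J=T$. Put $t_0=0$. The formulas of Section 6 give $W(w/A)\le CA^{-c}W(w)$ for $1\le A\le\sqrt w$.

Fix $a\ge2$, and set $A_0=1$, $A_1=a$ and $A_{i+1}=\exp(A_i^3)$ for $i\ge1$. Suppose for now that $A_{J+1}\le\sqrt w$. Define

$$O_Q^i=\{s_{t_{i-1}}(Q)\le A_{i-1}/w,\ s_{t_i}(Q)>A_i/w\}\quad(1\le i\le J),$$

$$O_Q^{J+1}=\{s_T(Q)\le A_J/w,\ \hat x\in Q\}.$$

For a cell containing $\hat x$, at least one of these events occurs.

The event $O_Q^i$ is known at time $t_{i-1}$, when the next batch or the recommendation is chosen. On it, the stopping time $\tau_Q=\min\{t_{i-1},t_Q(A_{i-1}/w)\}$ equals $t_{i-1}$. Hence $O_Q^i\in\mathcal F_{\tau_Q}$.

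For each $i$, Proposition 5.1 shows that at most $CTW(w/A_i)\le CA_i^{-c}TW(w)$ of these events occur together. Proposition 5.2 gives

$$\Pr\{f(\hat x)>w\}\le\eta(a)\,TW(w)p(w),\qquad\eta(a)=C\sum_{i\ge1}e^{CA_{i-1}^2}A_i^{-c/2}.$$

The first term of the sum is $O(a^{-c/2})$. The later terms equal $\exp(CA_{i-1}^2-cA_{i-1}^3/2)$. So $\eta(a)\to0$ as $a\to\infty$.

Apply this bound at level $w-\epsilon$, where $Vp(w)=L$. As in (16), an algorithm with $T\le C_1T_0$ succeeds with probability at most

$$\exp(-2^{-d-1}L)+CLC_1\eta(a)+o(1).$$

Choose $L$, and then $a$, to make this less than $1-\delta$.

Finally, $4A_{i+1}^3\le\exp(4A_i^3)$ for $i\ge1$. So $A_{J+1}$ is at most the $J$-fold exponential of $4a^3$. Since $\log^*\sqrt{w-\epsilon}\ge\log^*V-O(1)$, the required condition $A_{J+1}\le\sqrt{w-\epsilon}$ holds whenever $J\le\log^*V-C_2$, for a suitable $C_2$. No algorithm with so few batches reaches success probability $1-\delta$. ∎
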